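# Matching upper and lower bounds on the learning curve for Matérn Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the learning curve of a correctly specified Gaussian process with a Matérn (modified Bessel) covariance function of any order. The inputs have a positive Lipschitz density on the unit cube, in any dimension. Once the sample size $n$ passes a mild threshold, the excess of the curve over the noise level lies between $1-Ch$ and $1+Ch$ times an integral of a single function of two variables. The length $h$ is explicit, never exceeds the lengthscale, and tends to zero as $n$ grows. The constant $C$ is independent of $n$, the lengthscale and the noise level, which may be zero. The excess error of an individual training set has relative standard deviation $O(n^{-1/2})$. We also extend the one-point bound of Williams and Vivarelli to $m$-point upper and lower bounds and estimate their gap. For the Ornstein-Uhlenbeck process the function of two variables is obtained from a linear differential equation, and the orders $h$ and $n^{-1/2}$ cannot be improved.

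**Keywords:** Gaussian processes, Learning curves, Generalisation error, Bounds, Poisson approximation

## 1 Introduction

Anyone who collects data for a regression problem wants to know how the error will fall as examples are added. For a Gaussian process (GP) the error on a given training set is easy to write down. Its average over training sets, the learning curve, is much harder to obtain, because it involves the inverse of a random matrix.

The curve passes through several regimes. At first each example is informative only within one lengthscale of its input. Later the error is governed by the gaps between inputs, and finally by the averaging of noise. Geometric bounds, such as those of Williams and Vivarelli (2000), describe the beginning of the curve. Eigenvalue bounds and classical asymptotics describe its end.

Our aim is a pair of bounds that match through all of these regimes. We consider Matérn processes with lengthscale $\lambda$ and noise variance $\sigma^2\ge0$, and a positive Lipschitz input density $p$ on $[0,1]^d$. Under the sample size condition iv of Section 5, we prove that the learning curve $E^g(n)$ satisfies

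$$1-Ch\;\le\;\frac{E^g(n)-\sigma^2}{\int \Phi\big(n\lambda^dp(x),\sigma^2\big)\,p(x)\,dx}\;\le\;1+Ch .$$

Here $\Phi$ is the mean error for a homogeneous Poisson design, and $h\le\lambda$ is given by Equation 3. The constant $C$ does not depend on $n$, $\lambda$ or $\sigma$. We also show that individual training sets follow the same curve, and we give computable local bounds. These results address three matters left open by Williams and Vivarelli: the plateau of their upper bounds, inputs of higher dimension, and variation between training sets.

Sections 2 and 3 introduce GPs and the covariance functions, and Section 4 defines the learning curve. Section 5 reviews earlier bounds and derives ours. Section 6 works out consequences and Section 7 discusses limitations. Two longer calculations are in the appendices.

## 2 Gaussian Processes

Let $y$ be a zero-mean GP on $\mathbb R^d$ with covariance function $C_p$ and reproducing kernel Hilbert space $\mathcal H$. The training set $\mathcal D_n$ consists of inputs $x^i$ and targets $t^i=y(x^i)+\xi^i$, with independent $\mathcal N(0,\sigma^2)$ noise. We write $\sigma_n^2(x)$ for the posterior variance of $y(x)$ and $\mathcal E$ for expectation.

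We use the standard variational description of the posterior. Let $\sigma>0$. An element of the closed linear span of the process and the noise has the form $W=W_0+\sum b_i\xi^i$, with $W_0$ in the span of the process. The function $u(x)=\mathcal E[y(x)W]$ belongs to $\mathcal H$, and $\mathcal E W^2=\|u\|_{\mathcal H}^2+\sigma^2\sum b_i^2$. The variable $W$ is uncorrelated with all the targets exactly when $b_i=-u(x^i)/\sigma^2$. Projecting $y(x)$ onto these variables gives

$$\sigma_n^2(x)=\sup_{u\ne0}\frac{u(x)^2}{\|u\|_{\mathcal H}^2+\sigma^{-2}\sum_i u(x^i)^2},\tag{1}$$

and shows that the posterior covariance is the reproducing kernel of the form in the denominator. The argument allows countably many inputs. If $y$ is also known exactly on some set, the supremum is restricted to functions vanishing on that set.

All these variances decrease to their noise-free values as $\sigma\downarrow0$. Our constants will not depend on $\sigma$, so it suffices to prove the bounds for $\sigma>0$.

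## 3 Covariance functions

The Matérn covariance function of order $\nu>0$ is

$$C_p(x)=\frac{2^{1-\nu}}{\Gamma(\nu)}\Big(\frac{|x|}{\lambda}\Big)^{\nu}\mathcal K_\nu\Big(\frac{|x|}{\lambda}\Big).$$

For $d=1$ and $\nu=k-1/2$ it is the function $\mathrm{MB}_k$ of Williams and Vivarelli, and $\mathrm{MB}_1$ gives the Ornstein-Uhlenbeck process. Put

$$s=\nu+\frac d2,\qquad a=s+\frac d2,\qquad N=\lceil s\rceil,\qquad \gamma=\frac{(4\pi)^{d/2}\Gamma(s)}{\Gamma(\nu)}.$$

The power spectrum is $\gamma\lambda^{-2\nu}(\lambda^{-2}+|\omega|^2)^{-s}$. Thus $\mathcal H$ is the Sobolev space $H^s(\mathbb R^d)$, with

$$\|u\|_{\mathcal H}^2=\gamma^{-1}\lambda^{2\nu}\|u\|_{1/\lambda}^2,\qquad \|u\|_\kappa=\|(\kappa^2-\nabla^2)^{s/2}u\|_{L^2}.\tag{2}$$

We write $\langle\cdot,\cdot\rangle_\kappa$ for the inner product and $B_r$ for the open ball of radius $r$ about the origin. Let $|u|_{s,D}$ be the Sobolev seminorm of order $s$ on $D$, of Slobodeckij type when $s$ is not an integer. We need three standard facts. The second is the Bramble-Hilbert lemma (Dupont and Scott, 1980) combined with Sobolev embedding.

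- **(S1)** For disjoint cubes $I$, $\sum_I|u|_{s,I}^2\le C\|u\|_\kappa^2$, uniformly in $\kappa$.
- **(S2)** On a cube $I$ of side $\ell$ there is a polynomial $P$ of degree less than $N$ with $\|u-P\|_{L^\infty(I)}\le C\ell^\nu|u|_{s,I}$.
- **(S3)** For fixed balls $D'\subseteq D$, $\|u\|_{H^s(D)}\le C(|u|_{s,D}+\|u\|_{L^2(D')})$. By scaling, $\|u\|_{L^2}\le Cr^s\|u\|_\kappa$ whenever $u$ vanishes outside $B_r$.

## 4 Learning curve for Gaussian processes

Let the training and test inputs be independent, with density $p$ on a domain $\mathcal X$. The excess error of a training set, its mean, and the learning curve are

$$\epsilon(\mathcal D_n)=\int\sigma_n^2(x)p(x)\,dx,\qquad \epsilon(n)=\mathcal E\,\epsilon(\mathcal D_n),\qquad E^g(n)=\sigma^2+\epsilon(n).$$

For comparison, observe the process of unit lengthscale, with noise variance $\sigma^2$, at the points of a Poisson process of intensity $\alpha$ on $\mathbb R^d$. Let $\Phi(\alpha,\sigma^2)$ be the expected posterior variance at the origin, and set

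$$\bar\epsilon(n)=\int_{\mathcal X}\Phi\big(n\lambda^dp(x),\sigma^2\big)\,p(x)\,dx .$$

Each of the three regimes has its own length. We combine them in

$$h=\min\Big\{\lambda,\ \max\Big[n^{-1/d},\ \Big(\frac{\sigma^2\lambda^{2\nu}}{\gamma n}\Big)^{1/(2s)}\Big]\Big\},\tag{3}$$

and define

$$\kappa=h/\lambda,\qquad \rho=nh^d,\qquad m_*=\max(1,\rho),\qquad \epsilon_*=\gamma\kappa^{2\nu},\qquad \beta=\epsilon_*/\sigma^2 .$$

Then $\kappa\le1$, and Equation 3 gives

$$\min(\rho,\rho\beta)\le1,\quad\text{with equality if }\kappa<1.\tag{4}$$

Fix a test point $x$ and use the coordinate $z=(x'-x)/h$. The domain becomes $\Omega=(\mathcal X-x)/h$ and the inputs become $z^i$. By Equations 1 and 2, the posterior variance at $x+hz$ is $\epsilon_*V(z)$, where

$$V(z)=\sup_u\frac{u(z)^2}{Q(u)},\qquad Q(u)=\|u\|_\kappa^2+\beta\sum_iu(z^i)^2 .\tag{5}$$

Define $g$ by $Q(g,u)=u(0)$ for all $u$, and write $V=V(0)=Q(g)$. The posterior covariance between $x$ and $x+hz$ is $\epsilon_*g(z)$.

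Let $H_r$ consist of the functions in $H^s$ that vanish outside $B_r$, and let $g_r$ be the $Q$-orthogonal projection of $g$ onto $H_r$. Put

$$L_r=Q(g_r)=\sup_{u\in H_r}\frac{u(0)^2}{Q(u)},\qquad e(r)^2=Q(g-g_r)=V-L_r .$$

The quantity $L_r$ depends only on the inputs in $B_r$.

## 5 Bounds on the learning curve

Williams and Vivarelli (2000) obtained upper bounds on $[0,1]$ by retaining one or two examples near the test point. At positive noise these bounds level off above $\sigma^2$, so their ratio to the true excess error diverges. Sollich and Halees (2002) allowed other densities in one dimension and proposed spectral approximations to the curve. Lederer et al. (2019) removed the plateau by retaining more examples, without a matching lower bound. Allison et al. (2026) study the risk of nearest-neighbour GP predictors.

Opper and Vivarelli (1999) proved the lower bound $\epsilon(n)\ge\sum_k\sigma^2\eta_k/(\sigma^2+n\eta_k)$, where the $\eta_k$ are the eigenvalues of the covariance function. Lemma 2 of Mourtada and Rosasco (2022) shows that $\epsilon(n)$ is at most $1+\sigma^{-2}$ times this sum. That factor does not improve with $n$, and it diverges at low noise.

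Asymptotic results are known for fixed noise (Ritter, 1996; Jin et al., 2022) and for noise proportional to $n$ (Le Gratiet and Garnier, 2015). Sanz-Alonso (2026) tracks the dependence of the risk on lengthscales in periodic Matérn regression, up to constant factors.

Our method rests on the screening of distant data by nearby data (Stein, 2002, 2011). Exponential forms of screening for evenly spread points were proved with cut-off arguments by Fuselier et al. (2013) and Schäfer et al. (2021), among others. We adapt such arguments to independent inputs, which leave gaps and form clusters. Comparing a local statistic with its homogeneous Poisson counterpart is an idea from geometric probability (Penrose and Yukich, 2003). Here the comparison must be quantitative, and must stay uniform when the number $m_*$ of relevant examples is unbounded.

We make four assumptions.

i. The input space is $\mathcal X=[0,1]^d$.

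ii. The density $p$ is Lipschitz, with $0<p_-\le p\le p_+$.

iii. The covariance function is Matérn, and the predictor uses the true $\nu>0$, $\lambda>0$ and $\sigma\ge0$.

iv. The sample size satisfies $n\ge n_0$ and $h^d\le1/2$.

Given $n\ge n_0$, the second part of iv holds whenever $\lambda^d\le1/2$ or $n\ge 2^{2s/d}\sigma^2\lambda^{2\nu}/\gamma$.

Write $[Y]_q=(\mathcal E|Y|^q)^{1/q}$. Throughout, $c$, $C$, $m_0$ and $n_0$ are positive constants. They depend only on $d$, $\nu$, $p_\pm$, the Lipschitz constant of $p$, and the order $q$ of any moment being estimated. **They never depend on $n$, $m$, $\lambda$ or $\sigma$.**

### 5.1 Local estimates for random inputs

A *design* will mean either of the following:

- the rescaled positions in $\Omega$ of $n$ or $n-1$ independent inputs;
- a Poisson process on $\Omega=\mathbb R^d$ whose intensity lies between $p_-\rho$ and $p_+\rho$.

The lemmas below hold for every design.

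Choose an integer $K$ with the following property. When a cube is divided into $K^d$ equal subcubes, every polynomial of degree less than $N$ has at least half its maximum modulus throughout some subcube. Such a $K$ exists by equivalence of norms on polynomials.

Call a cube of side $\ell\ge1$ *filled* if each subcube contains at least $\frac14p_-\rho(\ell/K)^d$ inputs. When $\kappa=1$, call every such cube filled.

**Lemma 1.** *On a filled cube $I$ of side $\ell$,*

$$\int_Iu^2\le C\ell^{2s}\Big(|u|_{s,I}^2+\kappa^{2s}\int_Iu^2+\beta\sum_{z^i\in I}u(z^i)^2\Big).\tag{6}$$

*The probability that $M$ given disjoint cubes of side $\ell$ in $\Omega$ are all unfilled is at most $(K^de^{-c\ell^d})^M$.*

*Proof.* Both claims are trivial for $\kappa=1$. Otherwise $\rho\ge1$ and $\rho\beta\ge1$. Take $P$ from (S2). Throughout some subcube,

$$\|P\|_{L^\infty(I)}\le2|u|+2\|u-P\|_{L^\infty(I)} .$$

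The inputs in that subcube have total weight at least $c\beta\rho\ell^d\ge c\ell^d$. Squaring and averaging over them gives

$$\|u\|_{L^\infty(I)}^2\le C\ell^{2\nu}|u|_{s,I}^2+C\ell^{-d}\beta\sum_{z^i\in I}u(z^i)^2,$$

which implies Equation 6.

For the second claim, choose a deficient subcube in each cube. There are $K^{dM}$ choices. For each choice the total count has mean at least $A=\frac12Mp_-\rho(\ell/K)^d$ and is below $A/2$. By the Chernoff bound this has probability at most $e^{-A/8}$. ∎

By (S1), if $U$ is covered by disjoint filled cubes of side $\ell$, then

$$\int_Uu^2\le C\ell^{2s}Q(u).\tag{7}$$

Let $V_m^u$ be the value of $V$ when only the $m$ inputs nearest the origin are retained. The next two lemmas are proved in Appendices A and B.

**Lemma 2.** *Let $q\ge1$. If $m\ge\max(m_0,m_*)$ and the design has more than $m$ points, then $[V_m^u]_q\le C$. Moreover $[V(z)]_q\le C$ for every $z\in\Omega$, and $\mathcal EV\ge c$.*

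**Lemma 3.** *Let $r=16^J$, where $J=0$ or $B_{2r}\subseteq\Omega$. There is a random variable $Z_r$, with $[Z_r]_q\le C$ for each $q$ and $C$ independent of $r$, such that*

$$e(r)^2\le Z_rVr^{-2a},\qquad \|g_r\|_{L^2}^2\le Z_rV .$$

*The same inequalities hold, with $g$, $V$ and $e$ recomputed, if any inputs outside $B_{2r}$ are discarded.*

Lemma 2 already gives the order of the curve:

$$c\epsilon_*\le\epsilon(n)\le C\epsilon_*,\qquad c\epsilon_*\le\bar\epsilon(n)\le C\epsilon_* .\tag{8}$$

For $x\in\mathcal X$, let $r(x)$ be the largest $r\in\{1,16,16^2,\dots\}$ such that $B_{2r}\subseteq(\mathcal X-x)/h$. Put $r(x)=1$ if there is none. Then $r(x)\ge c(1+\operatorname{dist}(x,\partial\mathcal X)/h)$. Since $2a>1$,

$$\int_{\mathcal X}r(x)^{-2a}p(x)\,dx\le Ch.\tag{9}$$

### 5.2 The $m$-point bounds $E_m^u(n)$ and $E_m^l(n)$

Let $m<n$. The *window* at $x$ is the open ball about $x$ that reaches its $(m+1)$-th nearest input. We write $hR_m$ for its radius. Almost surely it contains exactly $m$ inputs.

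Conditioning on their targets gives the variance $\epsilon_*V_m^u$. Conditioning also on the exact values of $y$ on the part of $\mathcal X$ outside the window gives a variance $\epsilon_*V_m^l$. These exact values make the remaining targets redundant, so $V_m^l\le V\le V_m^u$. Averaging over the test and training inputs and adding $\sigma^2$ defines bounds

$$E_m^l(n)\le E^g(n)\le E_m^u(n).\tag{10}$$

Both improve with $m$, and $E_1^u$ is the one-point bound of Williams and Vivarelli. For $\mathrm{MB}_k$ the vector $(y,y',\dots,y^{(k-1)})$ is Markov. The exterior values can then be replaced by this vector at the ends of the window that lie inside $\mathcal X$, so the lower bound involves a matrix of size at most $m+2k$.

To estimate the gap, suppose $m\ge\max(m_0,m_*)$. Put $b=c_0(m/m_*)^{1/d}$, with $c_0$ so small that the mean number of inputs in $B_b$ is at most $m/8$. Then $\Pr(R_m<b)\le(e/8)^m\le e^{-m}$. By Lemma 2 and the Cauchy-Schwarz inequality, this event contributes at most $Ce^{-m/2}$ to $\mathcal E[V_m^u-V_m^l]$.

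Let $r$ be the largest power of 16 with $1\le r\le\min(r(x),b/2)$, or $r=1$ if there is none. If $r>1$ and $R_m\ge b$, then $V_m^l\ge L_r$. Lemma 3, applied to the $m$ retained inputs, gives $V_m^u-V_m^l\le Z_rV_m^ur^{-2a}$. If $r=1$ we bound the gap by $V_m^u$. In either case

$$\mathcal E[V_m^u-V_m^l]\le C\big(b^{-2a}+r(x)^{-2a}+e^{-m/2}\big).\tag{11}$$

For $\mathrm{MB}_k$ we can do better, because the norm is local:

$$\|u\|_\kappa^2=\sum_{j=0}^k\binom kj\kappa^{2(k-j)}\int (u^{(j)})^2 .$$

Let $Q$ and $g$ refer to the $m$ retained inputs, and let $Q_I$ be the part of $Q$ contributed by an interval $I$. We work on the event $R_m\ge b$.

Fix a large constant $\ell$ and put $M=\lfloor b/\ell\rfloor-1$. We may assume $M\ge1$, since otherwise $m/m_*$ is bounded and Lemma 2 suffices. Suppose that $[0,b]\subseteq\Omega$. By Lemma 1, at least half of the intervals $[j\ell,(j+1)\ell)$, $1\le j\le M$, are filled, except on an event of probability at most $2^M(Ke^{-c\ell})^{M/2}\le e^{-M}$.

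For a filled interval $I$, let $I^+$ be the half-line to its right. Let $\eta$ be a translate of a fixed smooth function, rising from 0 to 1 across $I$. Equation 6 and (S3) give $Q_I(\eta g)\le CQ_I(g)$. Since $Q(g,\eta g)=(\eta g)(0)=0$,

$$Q_{I^+}(g)=-Q_I(g,\eta g)\le CQ_I(g),\qquad\text{so}\qquad Q_{I^+}(g)\le\frac{C}{C+1}\,Q_{I\cup I^+}(g).$$

Each filled interval thus reduces the remaining energy by a fixed factor. The function $\eta_+$ belonging to the last one satisfies $Q(\eta_+g)\le Ce^{-cM}V_m^u$.

If $[0,b]\not\subseteq\Omega$, take $\eta_+=0$. Construct $\eta_-$ on the left in the same way. Then $w=(1-\eta_+-\eta_-)g$ vanishes on $\Omega\setminus B_b$, and so

$$V_m^l\ge2w(0)-Q(w)=V_m^u-Q(g-w)\ge V_m^u-Ce^{-cM}V_m^u .$$

The exceptional events are again handled by the Cauchy-Schwarz inequality. Averaging this estimate and Equation 11 over $x$, and using Equations 8 and 9, proves the following.

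**Theorem 1.** *Under assumptions i–iv, for $\max(m_0,m_*)\le m<n$,*

$$E_m^u(n)-E_m^l(n)\le C\,\epsilon(n)\Big[(m_*/m)^{2+2\nu/d}+h\Big].$$

*For $\mathrm{MB}_k$ on $[0,1]$, the bracket can be replaced by $e^{-cm/m_*}$.*

### 5.3 The matching bounds $(1\pm Ch)\,\bar\epsilon(n)$

Fix $x$ and put $r=r(x)=16^J$ and $r_j=16^j$. Extend $p$ to $\mathbb R^d$ by composing it with the projection onto the cube. For $0\le\theta\le1$, let $\mathcal E_\theta$ refer to the Poisson design with intensity

$$\rho\,[(1-\theta)p(x)+\theta p(x+hz)].$$

We keep $\mathcal E$ for the sample of size $n$. By construction, $\epsilon_*\mathcal E_0V=\Phi(n\lambda^dp(x),\sigma^2)$. We claim that

$$|\mathcal EV-\mathcal E_0V|\le C(r^{-2a}+h).\tag{12}$$

For $r=1$ this follows from Lemma 2. For $r>1$, Lemmas 2 and 3 let us replace $V$ by $L_r$ in both expectations, at a cost $Cr^{-2a}$. We then pass from $\mathcal E$ to $\mathcal E_1$, and from $\mathcal E_1$ to $\mathcal E_0$.

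*From a fixed to a Poisson number of inputs.* Write $L_r=\sum_{j=0}^Jf_j$, with $f_0=L_1$ and $f_j=L_{r_j}-L_{r_{j-1}}$. Then $0\le f_0\le V$ and $0\le f_j\le e(r_{j-1})^2$. Hence $[f_j]_2\le Cr_j^{-2a}$ under both $\mathcal E$ and $\mathcal E_1$.

The term $f_j$ depends only on the inputs in $B_{r_j}$. Given their number, these inputs have the same distribution in the two designs. The number is binomial $(n,\pi_j)$ in one design and Poisson with mean $n\pi_j$ in the other, where $\pi_j\le C(hr_j)^d$.

The relative entropy of this binomial law from this Poisson law is at most $\pi_j^2/(1-\pi_j)$ (Kontoyiannis et al., 2005, Theorem 1). The squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$ is at most the relative entropy, and is at most 2. The Hellinger distance is therefore at most $3\pi_j$. By the Cauchy-Schwarz inequality, $|\mathcal Ef_j-\mathcal E_1f_j|$ is at most this distance times the sum of the two values of $[f_j]_2$. Thus

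$$|\mathcal EL_r-\mathcal E_1L_r|\le Ch^d\sum_jr_j^{d-2a}\le Ch^d.\tag{13}$$

*From a varying to a constant intensity.* Put $L_r(z)=\sup_{u\in H_r}u(z)^2/Q(u)$, so that $L_r(z)\le V(z)$. By the rank-one update formula, an extra input at $z$ lowers $L_r$ by $g_r(z)^2/(\beta^{-1}+L_r(z))$.

For a bounded function of a finite Poisson process, the derivative of its mean is the expected effect of one extra point, integrated against the derivative of the intensity (Last and Penrose, 2017, Chapter 19). Therefore

$$\frac{d}{d\theta}\mathcal E_\theta L_r=-\int_{B_r}\big(p(x+hz)-p(x)\big)\,\mathcal E_\theta\Big[\frac{\rho\,g_r(z)^2}{\beta^{-1}+L_r(z)}\Big]dz .$$

If $r_j\le|z|<r_{j+1}$, then $g_{r_j}(z)=0$, so

$$g_r(z)^2\le L_r(z)\,Q(g_r-g_{r_j})\le L_r(z)\,e(r_j)^2 .$$

If $|z|<1$, then $g_r(z)^2\le L_r(z)V$. Also, Equation 4 implies that for every $v\ge0$,

$$\frac{\rho v}{\beta^{-1}+v}\le\min(\rho,\rho\beta v)\le1+v.\tag{14}$$

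This inequality is what makes the estimate uniform in the noise level. With Lemmas 2 and 3 and Hölder's inequality, it bounds the expectation in the integrand by $C(1+|z|)^{-2a}$. Since $p$ is Lipschitz and $2a=2\nu+2d>d+1$,

$$|\mathcal E_1L_r-\mathcal E_0L_r|\le Ch\int_{\mathbb R^d}|z|(1+|z|)^{-2a}dz\le Ch.\tag{15}$$

Equations 13 and 15 prove Equation 12. Integrating over $x$ and using Equations 8 and 9, we reach the main result.

**Theorem 2.** *Under assumptions i–iv,*

$$\sigma^2+(1-Ch)\,\bar\epsilon(n)\;\le\;E^g(n)\;\le\;\sigma^2+(1+Ch)\,\bar\epsilon(n),$$

*where $C$ is independent of $n$, $\lambda$ and $\sigma$.*

### 5.4 Bounds for an individual training set

Fix $q\ge2$ and let $\Delta=\epsilon(\mathcal D_{n-1})-\epsilon(\mathcal D_n)$. Reveal the inputs one at a time. The $i$-th martingale difference of $\epsilon(\mathcal D_n)$ is unchanged if we subtract the error computed without input $i$. By exchangeability, its $q$-norm is therefore at most $2[\Delta]_q$. The inequalities of Burkholder (1973) and Minkowski give

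$$[\epsilon(\mathcal D_n)-\epsilon(n)]_q\le C\sqrt n\,[\Delta]_q.\tag{16}$$

Condition on $x^n$ and take it as the origin. Let $Q$, $g$ and $V$ refer to the other $n-1$ inputs, with $h$ unchanged. The rank-one update formula gives

$$0\le\Delta\le\frac{p_+\epsilon_*}{n}\,\frac{\rho}{\beta^{-1}+V}\int_\Omega g^2 .$$

Put $r=r(x^n)$ and $\Pi=\sup_u\int_\Omega u^2/Q(u)$. By Lemma 3,

$$\int_\Omega g^2\le2\|g_r\|_{L^2}^2+2\Pi\,e(r)^2\le2Z_rV(1+\Pi r^{-2a}).$$

Equation 14 now yields

$$\Delta\le\frac{C\epsilon_*}{n}\,Z_r(1+V)(1+\Pi r^{-2a}).\tag{17}$$

A rough bound on $\Pi$ is enough. Divide $\Omega$ into equal cubes whose side $\ell$ lies between $h^{-1/(2sq)}$ and twice that value. If all are filled, Equation 7 gives $\Pi\le Ch^{-1/q}$.

The remaining event has probability at most $Ch^{-d}e^{-c\ell^d}$. On it we use $\Pi\le\int_\Omega V(z)\,dz$, whose $6q$-norm is at most $Ch^{-d}$ by Lemma 2. This event contributes at most a constant to $[\Pi]_{3q}$, because $e^{-c\ell^d}$ decays faster than any power of $h$. Hence $[\Pi]_{3q}\le Ch^{-1/q}$.

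Hölder's inequality applied to Equation 17 gives

$$\mathcal E[\Delta^q\mid x^n]\le(C\epsilon_*/n)^q\big(1+h^{-1}r(x^n)^{-2a}\big).$$

By Equation 9, $[\Delta]_q\le C\epsilon_*/n$. Equations 8 and 16, together with Markov's inequality and Theorem 2, give the following.

**Theorem 3.** *Let $q\ge2$. Under assumptions i–iv, with $n_0$ and $C$ allowed to depend on $q$,*

$$[\epsilon(\mathcal D_n)-\epsilon(n)]_q\le Cn^{-1/2}\epsilon(n).$$

*In particular $\operatorname{Var}\epsilon(\mathcal D_n)\le C\epsilon(n)^2/n$. For $0<\delta<1$, with probability at least $1-\delta$,*

$$\big|\epsilon(\mathcal D_n)/\bar\epsilon(n)-1\big|\le C\big(h+\delta^{-1/q}n^{-1/2}\big).$$

## 6 Results

### 6.1 The lengthscale and the noise level

Williams and Vivarelli observed numerically that curves with different lengthscales coincide after $n$ is rescaled. Theorem 2 makes this precise. For uniform inputs, under assumption iv,

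$$\epsilon(n)=\Phi(n\lambda^d,\sigma^2)\,(1+O(\lambda)),$$

uniformly in $n$ and $\sigma$.

We can also identify the low-noise regime, for which the approximation of Sollich and Halees (2002) predicts decay as $n^{-2\nu/d}$. Fix $\vartheta\ge0$. Rescaling to a Poisson process $\{z^i\}$ of unit intensity gives

$$\alpha^{2\nu/d}\,\Phi(\alpha,\vartheta\alpha^{-2\nu/d})=\gamma\,\mathcal E\sup_u\frac{u(0)^2}{\|u\|_{\alpha^{-1/d}}^2+(\gamma/\vartheta)\sum_iu(z^i)^2}.$$

When $\vartheta=0$, the sum is replaced by the constraints $u(z^i)=0$. The right side increases with $\alpha$, and it is bounded by Equation 8. It therefore has a limit $\varphi(\vartheta)\in(0,\infty)$.

Now fix $\lambda$ and take $\sigma^2=\vartheta(n\lambda^d)^{-2\nu/d}$. Theorem 2 and monotone convergence give

$$(n\lambda^d)^{2\nu/d}\,\epsilon(n)\longrightarrow\int p(x)^{1-2\nu/d}\,\varphi\big(\vartheta\,p(x)^{2\nu/d}\big)\,dx .$$

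In particular, without noise,

$$\epsilon(n)\sim\varphi(0)\,(n\lambda^d)^{-2\nu/d}\int p^{1-2\nu/d}.$$

By Theorem 3 with $q=4$ and the Borel-Cantelli lemma, the same limits hold almost surely for $\epsilon(\mathcal D_n)$.

### 6.2 The Ornstein-Uhlenbeck process

For $\mathrm{MB}_1$ we can compute $\Phi$. The method is that of Frisch and Lloyd (1960) and Halperin (1965) for a particle in a random potential.

Take $\lambda=1$ and Poisson inputs of intensity $\alpha$. Let $v_-(x)$ be the variance of $y(x)$ given the targets to its left, and put $Y=1/v_--1/2$. This process is stationary and is at least $1/2$. Between inputs $v_-'=2(1-v_-)$, so $Y'=\frac12-2Y^2$. At each input $Y$ jumps by $\sigma^{-2}$.

Let $F(\tau)=\mathcal Ee^{-\tau Y}$. For $\tau>0$ both the drift and the jumps of $e^{-\tau Y}$ are bounded, and by stationarity its mean increment is zero. Hence

$$-\tau\big(\tfrac12F-2F''\big)-\alpha\big(1-e^{-\tau/\sigma^2}\big)F=0 .$$

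Given $y(0)$, the targets on the two sides of the origin are independent. The posterior precision at the origin is therefore $Y+\tilde Y$, where $\tilde Y$ is an independent copy of $Y$. Writing $1/(Y+\tilde Y)=\int_0^\infty e^{-\tau(Y+\tilde Y)}d\tau$, we obtain

$$\Phi(\alpha,\sigma^2)=\int_0^\infty F(\tau)^2d\tau,\qquad F''=\Big(\frac14+\frac{\alpha(1-e^{-\tau/\sigma^2})}{2\tau}\Big)F,\qquad F(0)=1.\tag{18}$$

For $\sigma=0$ the exponential is read as zero. There is only one bounded solution, because the square of the difference of two would be convex, bounded and zero at the origin.

Theorem 2 and Equation 18 thus reduce the $\mathrm{MB}_1$ learning curve to a linear differential equation, with relative error $O(h)$ at every noise level.

### 6.3 Tightness

Take $\mathrm{MB}_1$ with uniform inputs and $\sigma=0$, and let $\lambda\to\infty$ at fixed $n$. Then $h=1/n$. Let $\omega_0,\dots,\omega_n$ be the spacings of the inputs.

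At distance $v$ from one end of an interior gap of length $\omega$, the quantity $\lambda\sigma_n^2$ tends to $2v(\omega-v)/\omega$. In an end gap it tends to twice the distance to the nearest input. The convergence is bounded, so

$$\lambda\,\epsilon(\mathcal D_n)\to\frac13\sum_{i=0}^n\omega_i^2+\frac23(\omega_0^2+\omega_n^2),\qquad \lambda\,\epsilon(n)\to\frac{2(n+5)}{3(n+1)(n+2)} .$$

The same calculation with exponential spacings gives $\lambda\bar\epsilon(n)\to2/(3n)$. The limiting ratio $\epsilon(n)/\bar\epsilon(n)$ is therefore $1+2h+O(h^2)$.

The Dirichlet moments of the spacings give

$$\operatorname{Var}\sum_i\omega_i^2=\frac{4n}{(n+2)^2(n+3)(n+4)} .$$

The two end terms have 2-norm $O(n^{-2})$, so the limiting relative standard deviation is asymptotic to $n^{-1/2}$. Thus neither $h$ in Theorem 2 nor $n^{-1/2}$ in Theorem 3 can in general be replaced by a smaller order.

## 7 Discussion

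For Matérn processes under assumptions i–iv, one function $\Phi$ describes the excess learning curve to relative accuracy $O(h)$, from the initial decrease to the final averaging of noise. Individual training sets follow the curve to relative accuracy $O(n^{-1/2})$.

The $m$-point bounds give a means of computing the curve. For $\mathrm{MB}_k$ on the interval, a number of neighbours of order $m_*\log(2/\delta)$ gives relative accuracy $\delta$. At fixed positive noise and fixed lengthscale, $m_*$ grows as $n^{2\nu/(2\nu+d)}$. This accounts for the plateau of bounds that retain a fixed number of examples.

There are several limitations. Equation 10 contains no unspecified constants, but we have not evaluated the constants in Theorems 1–3, and they may grow quickly with $d$ and $\nu$. The squared exponential covariance function is not covered. We have a differential equation for $\Phi$ only for $\mathrm{MB}_1$, and tightness has been shown only for that process. Densities that vanish, and misspecified priors, need further work.

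## Appendix A: Proof of Lemma 2

*Lower bound.* Fix a smooth $\psi$ with $0\le\psi\le1$ and $\psi(0)=1$, supported in a ball of volume $1/(2p_+)$. Since $\kappa\le1$, $\|\psi\|_\kappa\le C$.

If $\rho\le1$, the ball contains no input with probability at least $1/2$, and then $V\ge c$. Otherwise $\rho\beta\le1$ by Equation 4, and Jensen's inequality gives $\mathcal EV\ge1/\mathcal EQ(\psi)\ge c$.

*Upper bounds.* If $\kappa=1$, the prior variance bounds $V_m^u$ and $V(z)$ by $1/\gamma$. Assume therefore that $\rho\ge1$ and $\rho\beta\ge1$.

By monotonicity it suffices to treat $m=\max(m_0,\lceil\rho\rceil)$. Assumption iv with $n_0\ge m_0+4$ ensures that $m\le n-2$. The bound on $V(z)$ then follows from $V\le V_m^u$ by moving the origin.

Let $R$ be the distance to the $(m+1)$-th nearest input. For $v\le\operatorname{diam}\Omega$, convexity shows that $B_v\cap\Omega$ has volume at least $cv^d$. Since $m\le C\rho$, the Chernoff bound gives $\Pr(R>v)\le Ce^{-cv^d}$. Given $R$, the $m$ nearer inputs, taken in random order, are independent with density at most $CR^{-d}$ on $I=[-R,R]^d$.

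Let $D$ be the dimension of the space of polynomials of degree less than $N$. Over this space define

$$\Lambda=\min_{\|P\|_{L^\infty(I)}=1}\Big(\frac1m\sum_{i=1}^mP(z^i)^2\Big)^{1/2}\le1 .$$

For $u\in H^s$ and the polynomial $P$ of (S2),

$$|u(0)|\le(1+\Lambda^{-1})\|u-P\|_{L^\infty(I)}+\Lambda^{-1}\Big(\frac1m\sum_{i=1}^mu(z^i)^2\Big)^{1/2}.$$

As $\beta m\ge1$, it follows that $V_m^u\le C\Lambda^{-2}(1+R^{2\nu})$.

It remains to bound the negative moments of $\Lambda$. We use a small-ball argument of the kind familiar in least squares theory (see Mourtada, 2022). The Remez inequality of Brudnyi and Ganzburg (1973) implies that, if $\|P\|_{L^\infty(I)}=1$, then $|P|\le\delta$ on at most a fraction $C\delta^{1/N}$ of $I$.

Take a $\delta$-net of these normalised polynomials with at most $(3/\delta)^D$ members. If $\Lambda\le\delta$, some member has root mean square at most $2\delta$ on the inputs. It then has modulus at most $3\delta$ at half or more of them. Hence, for $\delta$ below a constant,

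$$\Pr(\Lambda\le\delta\mid R)\le(3/\delta)^D\,2^m(C\delta^{1/N})^{m/2}\le3^D\delta^{m/(4N)-D}.$$

Choosing an integer $m_0\ge4N(D+2q+1)$ gives $\mathcal E[\Lambda^{-2q}\mid R]\le C$. The tail bound on $R$ completes the proof. ∎

## Appendix B: Proof of Lemma 3

### B.1 Three estimates for the prior norm

Fix a smooth real function $\chi$ with compact support in $B_1$, and put $\chi_r=\chi(\cdot/r)$. Uniformly in $\kappa>0$ and $r>0$, and for each $\delta>0$,

$$\|\chi_ru\|_\kappa\le C\big(\|u\|_\kappa+r^{-s}\|u\|_{L^2(B_r)}\big),\tag{19}$$

$$\big|\|\chi_ru\|_\kappa^2-\langle u,\chi_r^2u\rangle_\kappa\big|\le\delta\|u\|_\kappa^2+C_\delta r^{-2s}\|u\|_{L^2}^2 .\tag{20}$$

Moreover, if $u\in H_r$ and $w\in H^s$ vanishes on $B_{2r}$, then

$$|\langle u,w\rangle_\kappa|\le Cr^{-a}\|u\|_{L^1}\|w\|_\kappa .\tag{21}$$

Since $\|u(\cdot/r)\|_\kappa^2=r^{d-2s}\|u\|_{\kappa r}^2$, it is enough to prove these for $r=1$.

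*Equation 20.* Put $v(\omega)=(\kappa^2+|\omega|^2)^{1/2}$, and let $T$ be the Fourier multiplier $v^s$. The function $v$ is 1-Lipschitz. Thus $|v(\omega+\xi)^s-v(\omega)^s|$ is at most $|\xi|^s$ when $s\le1$, and at most $s(1+|\xi|)^s(1+v(\omega))^{s-1}$ when $s>1$. In both cases it is at most $(1+|\xi|)^s(\delta v(\omega)^s+C_\delta)$.

Let $A=T\chi-\chi T$. Young's convolution inequality gives, after $\delta$ is renamed,

$$\|Au\|_{L^2}\le\delta\|u\|_\kappa+C_\delta\|u\|_{L^2},\qquad \|\chi u\|_\kappa\le C(\|u\|_\kappa+\|u\|_{L^2}).\tag{22}$$

Equation 20 follows by inserting these bounds in the identity

$$\|\chi u\|_\kappa^2-\langle u,\chi^2u\rangle_\kappa=(Au,T\chi u)_{L^2}-(Tu,A\chi u)_{L^2}.$$

*Equation 19.* If $\kappa\ge1$, then $\|u\|_{L^2}\le\|u\|_\kappa$ and Equation 22 suffices. If $\kappa<1$, then $\|\chi u\|_\kappa\le C\|u\|_{H^s(B_1)}$, and we apply (S3) and (S1).

*Equation 21.* Apply (S2) to $w$ on the centred cube of side $2(1+|z|)$. Because $w$ vanishes on $B_1$, the resulting polynomial is bounded there by $C(1+|z|)^\nu\|w\|_\kappa$. Its degree is less than $N$, so

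$$|w(z)|\le C(1+|z|)^{2N}\|w\|_\kappa.\tag{23}$$

Choose a smooth $\zeta$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Split $T^2=T_0+T_1$, with multipliers $v^{2s}\zeta(v)$ and $v^{2s}(1-\zeta(v))$. The first is supported where $|\omega|\le v\le2$. The Cauchy-Schwarz inequality therefore gives $\|T_0w\|_{L^\infty}\le C\|w\|_\kappa$.

The second multiplier is smooth in $(\kappa,\omega)$ and homogeneous outside a ball. Its $\omega$-derivatives of order $M>2s+d$ are bounded by $C(1+|\omega|)^{2s-M}$, uniformly in $\kappa$. Away from the origin its convolution kernel is thus bounded by $C|z|^{-M}$. Taking $M>2N+d$ and using Equation 23 gives $|T_1w|\le C\|w\|_\kappa$ on a neighbourhood of the closure of $B_1$. Integration against $u$ proves Equation 21.

### B.2 Passing from one radius to the next

Call $r$ *regular* if $r\ge\bar r$ and all cubes of the grid of side $\sqrt r$ that meet $B_r$ are filled. Here $\bar r>d$ is a constant chosen below. These cubes lie in $B_{2r}$. For regular $r$, Equation 7 gives

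$$\|u\|_{L^2(B_r)}^2\le Cr^sQ(u).\tag{24}$$

This is the only property of the inputs used below. It is unaffected by discarding inputs outside $B_{2r}$.

Take cut-offs $\chi$ and $\tilde\chi$ with values in $[0,1]$, obtained by dilating fixed smooth functions. Let $\chi$ equal 1 on $B_{r/8}$ and have support in $B_{r/4}$. Let $\tilde\chi$ equal 1 on $B_{r/2}$ and have support in $B_r$. Put $w=g-g_r$ and $\tilde w=\tilde\chi w$.

Since $w$ is $Q$-orthogonal to $H_r$, we have $Q(w,\chi^2w)=0$. Subtracting this from $Q(\chi w)$ cancels the sums over the inputs and leaves

$$Q(\chi w)=\big(\|\chi\tilde w\|_\kappa^2-\langle\tilde w,\chi^2\tilde w\rangle_\kappa\big)-\langle w-\tilde w,\chi^2w\rangle_\kappa .$$

Equations 19 and 24 give $\|\tilde w\|_\kappa\le Ce(r)$. By Equations 20 and 24, the first term is at most $(C\delta+C_\delta r^{-s})e(r)^2$. By Equations 21 and 24, the second has modulus at most $Cr^{-s/2}e(r)^2$. Choosing $\delta$ small and then $\bar r$ large, we obtain

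$$Q(\chi w)^{1/2}\le\tfrac12\,16^{-a}e(r).\tag{25}$$

Next, $e(r)^2=w(0)=(\chi w)(0)=Q(g,\chi w)$. Also $Q(g_{r/16},w)=0$, and the functions $g_{r/16}$ and $(1-\chi)w$ have disjoint supports. Therefore

$$e(r)^2=Q(g-g_{r/16},\chi w)-\langle g_{r/16},(1-\chi)w\rangle_\kappa .$$

Equation 25 implies $\|(1-\chi)w\|_\kappa\le2e(r)$. Using Equations 21 and 25, we find

$$r^ae(r)\le\tfrac12(r/16)^ae(r/16)+C_1\|g_{r/16}\|_{L^1}.\tag{26}$$

Finally, $g_r-g_{r/16}$ belongs to $H_r$ and has $Q$-norm at most $e(r/16)$. By Equation 24,

$$\|g_r-g_{r/16}\|_{L^2}\le Cr^{s/2}e(r/16),\qquad \|g_r-g_{r/16}\|_{L^1}\le Cr^{a-s/2}e(r/16).\tag{27}$$

### B.3 Iteration

Put $r_j=16^j$ and

$$M_j=\max\big\{r_j^ae(r_j),\ 2C_1\|g_{r_j}\|_{L^1}\big\}.$$

If $r_j$ is regular, Equations 26 and 27 give $M_j\le(1+Cr_j^{-s/2})M_{j-1}$. The product of these factors over all $j$ is finite.

Let $i$ be the largest index in $\{0,\dots,J\}$ for which $r_i$ is not regular. It exists because $r_0=1<\bar r$. We have $e(r_i)\le V^{1/2}$, and (S3) gives $\|g_{r_i}\|_{L^2}\le Cr_i^sV^{1/2}$. Hence

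$$M_j\le CM_i\le Cr_i^aV^{1/2}\qquad(i\le j\le J).$$

Summing the first inequality in Equation 27 over $i<j\le J$ also gives $\|g_{r_J}\|_{L^2}\le Cr_i^aV^{1/2}$. Both inequalities of Lemma 3 therefore hold with $Z_r=Cr_i^{2a}$.

For $\bar r\le r_j\le r_J$, Lemma 1 gives

$$\Pr(i=j)\le Cr_j^{d/2}\exp(-cr_j^{d/2}).$$

Every moment of $Z_r$ is consequently bounded independently of $J$. ∎
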